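\documentclass{article}
\usepackage{amssymb, amsmath}
\title{A Short Convergence Proof for Recentered Parallel MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Wu and Robert approximate a posterior by splitting the data into $K$ subsets of size $M$, raising each subset likelihood to the power $K$, and averaging the resulting subposteriors after moving them to a common center. Their main theorem states that the error vanishes in total variation as $M\to\infty$. We give a short, self-contained proof based on two observations: Laplace's method needs only an approximate critical point, and approximate critical points can be averaged. The printed statement needs a correction, namely that $K$ stays bounded. We show that this is exactly the range in which its assumptions imply its conclusion. For arbitrary $K$, the same proof gives the asymptotic value of the error.
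\end{abstract}

\section{Introduction}
\noindent When a data set is too large for a single Markov chain, one can run chains on subsets and combine their output. Some methods factor the posterior into subposteriors (\cite{Neiswanger}, \cite{Scott}). Others raise each subset likelihood to a power, so that every subposterior has about the right spread (\cite{Li}, \cite{Minsker}, \cite{Srivastava}). In the second group, Wu and Robert \cite{WR} translate the subposteriors to a common center and take their mixture; see also \cite{Xue}. This article concerns Theorem 1 of \cite{WR}, which says that the mixture approaches the posterior in total variation.

The argument in \cite{WR} approximates the mixture and the posterior by two different normal laws. It then compares these laws through a central limit theorem, a Kullback-Leibler computation and Pinsker's inequality. The shortest route we know through the later literature has the same plan. It combines a Bernstein-von Mises theorem for powered likelihoods (\cite{Li}, \cite{Miller}), convergence of their means (\cite{Li}, \cite{Ray}), first-order equivalence of the averaged and global maximum likelihood estimators (\cite{Rosenblatt}), and a comparison of normal laws.

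Our contribution has three parts. First, we expand the full posterior directly at the center that the algorithm produces. Only one normal law then appears, and the global maximum likelihood estimator, the central limit theorem and the comparison of normal laws all drop out. One lemma serves for the subposteriors, their means and the full posterior. Beyond calculus, it uses only the law of large numbers and dominated convergence. Second, the proof closes a gap in \cite{WR} that is present even for fixed $K$. Third, we determine when the theorem is true. It is printed with no restriction on $K$, and in that form it is false. It holds when $K$ is bounded, and for every unbounded sequence of values of $K$ it fails in some model satisfying its assumptions.

Section 2 states the theorem and says which ingredients are borrowed. Section 3 gives two counterexamples, and Section 4 concludes. The whole proof is in the Appendix and does not depend on Section 3.

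\section{Convergence of the Recentered Average}
\noindent The observations $\mathcal{X}=\{X_1,\dots,X_N\}$ are i.i.d.\ with density $f(x|\theta_0)$, where $\theta_0$ lies in an open set $\Theta\subset\mathbb{R}^d$. They are split, without regard to their values, into subsets $\mathcal{X}_1,\dots,\mathcal{X}_K$ of size $M=N/K$. Write $\ell(\theta,x)=\log f(x|\theta)$, let $\ell_i$ be the log-likelihood of $\mathcal{X}_i$, and let $L_N=\sum_i\ell_i$. For a prior density $\pi$, the posterior and the rescaled subposteriors are
\begin{equation*}
\pi(\theta|\mathcal{X})\propto\pi(\theta)e^{L_N(\theta)},\qquad
\pi_i(\theta|\mathcal{X}_i)\propto\pi(\theta)e^{K\ell_i(\theta)},
\end{equation*}
extended by zero outside $\Theta$. As in \cite{WR}, maximizers $\hat\theta$ of $L_N$ and $\hat\theta_i$ of $\ell_i$ are taken to exist. They are chosen measurably, by the same rule in each subset. Let $\theta_i^*$ be the mean of $\pi_i(\cdot|\mathcal{X}_i)$. The two approximations of \cite{WR} are
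\begin{equation*}
\tilde\pi(\theta)=\frac1K\sum_{i=1}^K\pi_i(\theta-\bar c+c_i|\mathcal{X}_i),\qquad
\bar c=\frac1K\sum_{i=1}^Kc_i,
\end{equation*}
with either $c_i=\hat\theta_i$ for all $i$, or $c_i=\theta_i^*$ for all $i$.

Limits are taken along any sequence of pairs $(K,M)$ with $M\to\infty$. Convergence of random quantities is in $P_{\theta_0}$-probability, and $|p-q|_{TV}=\frac12\int|p-q|$. The first four assumptions are those of \cite{WR}.

\medskip\noindent\textbf{Assumption 1:} The set $\{x:f(x|\theta)>0\}$ does not depend on $\theta$.

\medskip\noindent\textbf{Assumption 2:} On a ball $\|\theta-\theta_0\|\le\delta_0$, the function $\ell(\cdot,x)$ is three times differentiable, and its third partial derivatives are bounded in absolute value by $H(x)$, where $\mathbb{E}H(X_1)<\infty$. Its first and second derivatives at $\theta_0$ are integrable.

\medskip\noindent\textbf{Assumption 3:} The score $\nabla\ell(\theta_0,X_1)$ has mean zero and positive definite covariance matrix $I=-\mathbb{E}\nabla^2\ell(\theta_0,X_1)$.

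\medskip\noindent\textbf{Assumption 4:} For every $\delta>0$, almost surely,
\begin{equation*}
\limsup_{N\to\infty}\ \sup_{\|\theta-\theta_0\|>\delta}\frac1N\{L_N(\theta)-L_N(\theta_0)\}<0.
\end{equation*}

\noindent\textbf{Assumption 5:} The probability density $\pi$ is continuous and positive at $\theta_0$. When $c_i=\theta_i^*$, it also has a finite mean.

\medskip\noindent Assumption 5 and the absolute value in Assumption 2 are not displayed in \cite{WR}, but both are used there, in the proofs of Lemma 1 and Corollary 2.

\medskip\noindent\textbf{Theorem 1:} Under Assumptions 1--5, the following hold for both choices of the $c_i$ as $M\to\infty$.
\begin{itemize}
\item[(a)] If $K$ is bounded, then $|\tilde\pi-\pi(\cdot|\mathcal{X})|_{TV}\to0$.
\item[(b)] For arbitrary $K$, with $\Phi$ the standard normal distribution function,
\begin{equation*}
|\tilde\pi-\pi(\cdot|\mathcal{X})|_{TV}=2\Phi(\Delta/2)-1+o_P(1),\qquad
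\Delta=\sqrt N\,\|I^{1/2}(\bar c-\hat\theta)\|.
\end{equation*}
Thus the error tends to zero if and only if $\bar c-\hat\theta=o_P(N^{-1/2})$.
\end{itemize}

\noindent\textbf{Remark 1:} Part (b) locates the gap in \cite{WR}. Lemma 4 of that paper asserts only that $\bar c-\hat\theta=O_P(N^{-1/2})$ for $c_i=\hat\theta_i$. A shift of this order is comparable to the width of the posterior, so it cannot be neglected.

\medskip\noindent\textbf{Remark 2:} The proof uses the bound on $K$ only to show that $\bar c\to\theta_0$ and $\nabla L_N(\bar c)=o_P(\sqrt N)$. If $\bar c$ is replaced by any statistic with these two properties, the error tends to zero with no restriction on $K$. This gives a target for the Newton-Raphson correction suggested in \cite{WR}.

\medskip\noindent\textbf{Remark 3:} Lemma 1 in the Appendix adapts the classical dominated convergence proof of posterior normality (\cite{Ghosh}, \cite{Lehmann}), which also underlies \cite{Li}, \cite{Miller} and \cite{WR}. Inserting a weight to control moments is classical too (\cite{Lehmann}). Approximate roots of the score are standard in estimation theory (\cite{Vaart}, Chapter 5), and Lemma 2(b) is a form of the averaging principle of \cite{Rosenblatt}. Laplace approximation at an inexact mode is studied in \cite{Spokoiny}, by comparing normal laws. The observation that subposteriors need only be close to normal on average comes from \cite{Li}. The saving here comes from proving the normal approximation for a class of expansion points that is preserved by averaging.

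\section{Counterexamples for Unbounded $K$}
\noindent Averaging does not reduce bias (\cite{Li}, \cite{Rosenblatt}, \cite{Zhang}). The first example shows that this known effect already contradicts the unrestricted statement. The second shows that no growth of $K$, however slow, can be allowed under Assumptions 1--5 alone.

\medskip\noindent\textbf{Example 1:} (Exponential Model) Let $f(x|\theta)=\theta e^{-\theta x}$ and $\pi(\theta)=e^{-\theta}$ for $x,\theta>0$, and let $\theta_0=1$, so that $I=1$. Assumption 4 follows from concavity of $L_N$ and the strong law at $\theta=1\pm\delta$. The other assumptions are immediate.

Let $Y_i$ and $Y$ be the sample means of $\mathcal{X}_i$ and $\mathcal{X}$, so that $\hat\theta_i=1/Y_i$ and $\hat\theta=1/Y$. Since $1/y=2-y+r(y)$ with $r(y)=(1-y)^2/y$,
\begin{equation*}
\frac1K\sum_{i=1}^K\hat\theta_i-\hat\theta
=\frac1K\sum_{i=1}^Kr(Y_i)-r(Y)=\frac1{M-1}+o_P(N^{-1/2}).
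\end{equation*}
The last step uses Chebyshev's inequality, the gamma moments $\mathbb{E}r(Y_i)=1/(M-1)$ and $\mathbb{E}r(Y_i)^2=O(M^{-2})$, and $r(Y)=O_P(1/N)$. Moreover $\theta_i^*=(N+1)/(NY_i+1)$, so $|\theta_i^*-\hat\theta_i|\le|Y_i-1|/(NY_i^2)$, which has expectation $O(1/N)$. For both choices of the $c_i$, Theorem 1(b) gives
\begin{equation*}
|\tilde\pi-\pi(\cdot|\mathcal{X})|_{TV}=2\Phi\big(\tfrac12\sqrt{K/M}\big)-1+o_P(1).
\end{equation*}
For $K=M$ the error tends to about $0.38$. For $K/M\to\infty$ it tends to $1$.

\medskip\noindent\textbf{Example 2:} (Rare Distant Modes) Take any sequence of pairs $(K,M)$ with $M\to\infty$ and $K$ unbounded. We build a model in which one observation can spoil $\bar c$. Choose recursively a subsequence $(K_n,M_n)$ with $2\le K_1<K_2<\cdots$, and set
\begin{equation*}
N_n=K_nM_n,\qquad b_0=2,\qquad m_n=(4b_{n-1})^{M_n},\qquad b_n=N_nm_n.
\end{equation*}
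At each step take $K_n$ so large that
\begin{equation*}
\frac{\log(1+b_n)}{N_n}\le\frac{\log(2N_n)}{N_n}+\frac{\log(4b_{n-1})}{K_n}\le2^{-n-1}.
\end{equation*}
In particular $\sum_n1/N_n\le1/2$ and $m_n\le2^{N_n}$.

Choose disjoint intervals $A_n\subset(0,1)$ of length $1/N_n$, and let $J_n=(8K_n,8K_n+1)$. Cut $A_n$ and $J_n$ each into $m_n$ equal pieces $A_{nk}$ and $J_{nk}$. Let $\Theta=(-2,2)\cup\bigcup_nJ_n$ and $\theta_0=0$, and define densities on $(0,1)$ by
\begin{equation*}
f(x|\theta)=\begin{cases}
1+(2x-1)\sin\theta,&|\theta|<2,\\
\frac12\{1+b_n\mathbf{1}_{A_{nk}}(x)\},&\theta\in J_{nk}.
\end{cases}
\end{equation*}
The prior spreads mass $N_n^{-2}$ uniformly over $J_n$ and the rest uniformly over $(-2,2)$. Maximizers exist, because $\sin\theta$ covers $[-1,1]$ on $(-2,2)$ and a sample's likelihood takes finitely many values elsewhere.

Assumptions 1, 2, 3 and 5 hold, with $I=1/3$. On $(-2,2)$, Assumption 4 follows as in Example 1: $L_N$ is concave in $\sin\theta$, and $|\theta|>\delta$ keeps $\sin\theta$ away from zero. On $\bigcup_nJ_n$ it follows from the strong law, since $\ell(\theta_0,x)=0$ and
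\begin{equation*}
\ell(\theta,x)\le-\log2+\sum_n\log(1+b_n)\mathbf{1}_{A_n}(x),
\end{equation*}
where the right side has mean at most $\frac12-\log2<0$.

Now let $(K,M)=(K_n,M_n)$. With probability at least $1-e^{-1}$, some observation falls in $A_n$. Say that it lies in $A_{nk}$ and belongs to $\mathcal{X}_i$. Then $e^{\ell_i}\ge2^{-M}b_n=N2^Mb_{n-1}^M$ on $J_{nk}$, whereas $e^{\ell_i}\le b_{n-1}^M$ on $\{\theta<8K\}$. Hence $\hat\theta_i>8K$, and
\begin{equation*}
\frac{\pi_i(J_{nk}|\mathcal{X}_i)}{\pi_i(\theta<8K|\mathcal{X}_i)}\ge\frac{(N2^M)^K}{N^2m_n}\ge1.
\end{equation*}
As $\Theta\subset(-2,\infty)$, this gives $\theta_i^*\ge4K-1$, and then $\bar c>2$ for both choices of the $c_i$. But $\hat\theta\to0$ by Assumption 4. By Theorem 1(b), the error does not tend to zero.

\section{Conclusion}
\noindent The recentered subposteriors and the posterior are close because they have the same normal approximation at $\bar c$. Both limits claimed in \cite{WR} follow from this when $K$ is bounded, and Example 2 shows that the assumptions allow no larger range. In a particular model $K$ may grow, and Theorem 1(b) reduces that question to the accuracy of $\bar c$. In Example 1 the exact condition is $K=o(M)$.

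\section{Appendix}
\noindent We prove Theorem 1 from two lemmas. Put $F_i=\ell_i/M$ and $\bar F=\frac1K\sum_iF_i=L_N/N$, and let $F$ stand for any one of these functions. The corresponding subposterior or posterior is proportional to $\pi e^{NF}$.

Each $F$ is an average of at least $M$ i.i.d.\ terms. Apply the mean value theorem to the entries of $\nabla^2F$, and the law of large numbers to $\nabla^2\ell(\theta_0,\cdot)$ and $H$. With $C=d^{3/2}\,\mathbb{E}H(X_1)$, this gives
\begin{equation}\label{hess}
\|\nabla^2F(\theta)+I\|\le C\|\theta-\theta_0\|+o_P(1)\quad\text{uniformly on }\|\theta-\theta_0\|\le\delta_0.
\end{equation}
Let $4\lambda$ be the smallest eigenvalue of $I$. Fix a closed ball $B$ about $\theta_0$, of radius at most $\delta_0$, on which $\pi$ is bounded and $C\|\theta-\theta_0\|\le\lambda$. By \eqref{hess} and Assumption 4, with probability tending to one,
\begin{equation}\label{good}
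\begin{aligned}
t^T\nabla^2F(\theta)t&\le-2\lambda\|t\|^2&&\text{for all }\theta\in B,\ t\in\mathbb{R}^d,\\
F(\theta)-F(\theta_0)&\le-N^{-1/2}&&\text{for all }\theta\in\Theta\setminus B.
\end{aligned}
\end{equation}
Call a statistic $c$ a \emph{center} of $F$ if
\begin{equation*}
c\to\theta_0\qquad\text{and}\qquad\sqrt N\,\nabla F(c)\to0.
\end{equation*}
Let $\phi$ be the density of $\mathcal{N}(0,I^{-1})$. Put $w(t)=1+\|t\|$ if the prior has a finite mean, and $w(t)=1$ otherwise.

\medskip\noindent\textbf{Lemma 1:} Let $c$ be a center of $F$, and let $q$ be the density of $\sqrt N(\theta-c)$ when $\theta$ has density proportional to $\pi e^{NF}$. Then $\int w|q-\phi|\to0$.

\medskip\noindent\textbf{Proof:} Write $\theta=c+t/\sqrt N$. Then $q$ is proportional to $g(t)=\pi(\theta)e^{N\{F(\theta)-F(c)\}}$. We work on the event $E$ that \eqref{good} holds, $c\in B$ and $\sqrt N\|\nabla F(c)\|\le1$. Its probability tends to one. For $\theta\in B$, Taylor's formula gives a point $\theta'$ between $c$ and $\theta$ with
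\begin{equation}\label{taylor}
N\{F(\theta)-F(c)\}=\sqrt N\,t^T\nabla F(c)+\tfrac12t^T\nabla^2F(\theta')t\le\|t\|-\lambda\|t\|^2.
\end{equation}
For fixed $t$, the middle expression tends to $-t^TIt/2$ by \eqref{hess}. So $g(t)\mathbf{1}_{\{\theta\in B\}}\to a\phi(t)$, where $a=\pi(\theta_0)/\phi(0)>0$, and on $E$ it is at most $(\sup_B\pi)e^{\|t\|-\lambda\|t\|^2}$. Dominated convergence, first over the data and then over $t$, yields
\begin{equation*}
\mathbb{E}\Big[\mathbf{1}_E\int w\,\big|g\mathbf{1}_{\{\theta\in B\}}-a\phi\big|\,dt\Big]\to0.
\end{equation*}
Taking $\theta=\theta_0$ in \eqref{taylor} gives $N\{F(\theta_0)-F(c)\}\le1/(4\lambda)$. Hence, by \eqref{good},
\begin{equation*}
\int_{\{\theta\notin B\}}wg\,dt\le e^{1/(4\lambda)-\sqrt N}N^{(d+1)/2}\int w(\theta-c)\pi(\theta)\,d\theta\to0.
\end{equation*}
Thus $\int w|g-a\phi|\to0$. In particular $\int g\to a$, and dividing by $\int g$ proves the lemma. \hfill$\square$

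\medskip\noindent\textbf{Lemma 2:} (a) A maximizer of $F$ is a center of $F$. If the prior has a finite mean, then $\theta_i^*$ is a center of $F_i$.

\noindent(b) If $K$ is bounded and each $c_i$ is a center of $F_i$, then $\bar c$ is a center of $\bar F$.

\medskip\noindent\textbf{Proof:} For any statistics $u,v\to\theta_0$, integrating $\nabla^2F$ along the segment between them and using \eqref{hess} gives
\begin{equation}\label{grad}
\nabla F(u)-\nabla F(v)=-\{I+o_P(1)\}(u-v).
\end{equation}

(a) A maximizer tends to $\theta_0$ by Assumption 4, so the gradient vanishes there with probability tending to one. Lemma 1 with $c=\hat\theta_i$ then gives $\sqrt N(\theta_i^*-\hat\theta_i)=\int t\,q(t)\,dt\to0$. By \eqref{grad}, $\theta_i^*$ is a center too.

(b) By Assumption 3, $\mathbb{E}\|\nabla F_i(\theta_0)\|^2=K\operatorname{tr}(I)/N=O(1/N)$. So \eqref{grad} with $(u,v)=(c_i,\theta_0)$ shows that every $c_i$, and hence $\bar c$, equals $\theta_0+O_P(N^{-1/2})$. Now \eqref{grad} with $(u,v)=(\bar c,c_i)$ gives
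\begin{equation*}
\nabla F_i(\bar c)=I(c_i-\bar c)+o_P(N^{-1/2}).
\end{equation*}
The terms $I(c_i-\bar c)$ sum to zero, so $\nabla\bar F(\bar c)=o_P(N^{-1/2})$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem 1:} Pass to the variable $t=\sqrt N(\theta-\bar c)$, which preserves total variation. Then $\tilde\pi$ becomes $\frac1K\sum_iq_i$, where $q_i$ is the density of $\sqrt N(\theta-c_i)$ under $\pi_i(\cdot|\mathcal{X}_i)$. The distances $|q_i-\phi|_{TV}$ are identically distributed and at most $1$. So Lemmas 1 and 2(a) give, for arbitrary $K$,
\begin{equation*}
\mathbb{E}\,\Big|\frac1K\sum_{i=1}^Kq_i-\phi\Big|_{TV}\le\mathbb{E}\,|q_1-\phi|_{TV}\to0.
\end{equation*}
If $K$ is bounded, $\bar c$ is a center of $\bar F$ by Lemma 2(b). By Lemma 1, the posterior density of $t$ also tends to $\phi$ in total variation. This proves (a).

For (b), apply Lemma 1 to $\bar F$ with the center $\hat\theta$ instead. The posterior density of $t$ is then within $o_P(1)$ of $\phi(\cdot+h)$ in total variation, where $h=\sqrt N(\bar c-\hat\theta)$. Integrating over the half-space where $\phi>\phi(\cdot+h)$ gives $|\phi-\phi(\cdot+h)|_{TV}=2\Phi(\Delta/2)-1$. \hfill$\square$
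\end{document}
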